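\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}

\title{Kantorovich--Rubinstein plans between random point clouds of bounded intensity: Exponential locality and sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting one of $n$ points can change an unregularized Kantorovich--Rubinstein (KR) plan in order $n$ places. We show that random point clouds are far more stable. We consider unit masses in $\R^d$, $d\geq2$, any exponent $p\geq1$ and any fixed mass penalty $C$, and we assume that the conditional intensities of the clouds lie between two fixed positive constants. The optimal plan is then exponentially local. Under arbitrary changes of the marginals, it satisfies a total variation bound in which the factor $n$ is replaced by local weights with uniform exponential tails. On cubes, the best unweighted constant is of exact order $\log n$ with high probability. We deduce the exact order of the expected error of plug-in plans under multinomial, Bernoulli and Poisson sampling. In particular, order $n$ resampled points give any fixed relative accuracy, where the previous bound required order $n^3$. The proof rests on a surgery that stops an alternating path on the boundary of a union of balls defined by the dual variables.
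\end{abstract}

\section{Introduction}

Unbalanced optimal transport (UOT) compares measures whose total masses differ. One of its uses is to pair up two point clouds, such as the positions of two protein species in a microscopy image \citep{naas}. The quantity of interest is then the plan itself, and it has to be computed from incomplete data. A single missing point can start a cascade: its partner takes the partner of another point, which takes the partner of a third, and so on.

\citet{hundrieser} developed a statistical theory for such plans on a finite space $\mathcal X$. Its basis is a stability bound with a constant proportional to $|\mathcal X|$, and they ask for the sharp dependence on the number of support points. The question matters, because for point clouds their bound exceeds the total mass of the plan as soon as one point is missing. We answer it for random point clouds of bounded intensity. The linear order is attained by special configurations, but for random ones the constant is logarithmic for the worst perturbation and bounded on average.

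\subsection{Kantorovich--Rubinstein Plans between Point Clouds}

Fix $d\geq2$, $p\geq1$ and $C>0$. For finitely supported measures $\mu,\nu$ on $\R^d$, the $(p,C)$-KR distance \citep{heinemann} is given by
\begin{equation}\label{eq:KR}
\KR_{p,C}^p(\mu,\nu)=\frac{C^p}{2}\big(\mu(\R^d)+\nu(\R^d)\big)-\max_{\pi}\sum_{x,y}w(x,y)\pi(x,y),\qquad w(x,y)=C^p-|x-y|^p .
\end{equation}
The maximum is over all $\pi\geq0$ with marginals at most $\mu$ and $\nu$, and a maximizer is called a \emph{UOT plan}. We write $\TV$ for the $\ell^1$ distance between finitely supported measures.

Let $\ZZ=\R^d\times\{\text{red},\text{blue}\}$. A pair $(\mu,\nu)$ is identified with a \emph{mass vector} $m\colon\ZZ\to[0,\infty)$. A \emph{cloud} is a finite set $T\subset\ZZ$, with mass vector $\one_T$. Geometric statements about points of $\ZZ$ refer to their locations, and integrals over $\ZZ$ include the sum over both colors. We abbreviate $T\cup\{v\}$ and $T\setminus\{v\}$ by $T+v$ and $T-v$.

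For a cloud $T$, the maximum in \eqref{eq:KR} is the largest weight $W(T)$ of a partial matching of red to blue points. Call $T$ \emph{generic} if its locations are distinct and the weights of its red--blue pairs are linearly independent over $\mathbb Q$. The UOT plan is then unique. It is a matching $M(T)$ whose pairs are shorter than $C$.

\subsection{On Stability and Locality of Optimal Plans}

On a fixed finite space, limit laws for empirical plans are due to \citet{klatt}. The closest non-asymptotic result is that of \citet[Theorem 3.1]{hundrieser}. It bounds the Hausdorff--TV distance between two sets of UOT plans, restricted to pairs shorter than $C$, by $8(|\mathcal X|+1)$ times the TV distance between the marginals. Other recent stability and sampling bounds use weaker losses \citep{ford} or regularized problems \citep{andrade,gonzalez}.

Locality of optimal matchings has mostly been studied for \emph{independent} weights on the edges of a graph. \citet{gamarnik} and \citet{wastlund} treat mean-field models. \citet{krishnan} prove uniqueness of the limiting ground state on $\mathbb Z^d$, without a rate, by modifying the weights near a disagreement path. For exponential weights, \citet{lam} obtain exponential decay of correlations on locally tree-like graphs and polynomial decay on graphs of maximum degree three. See also \citet{kang} for trees and \citet{bipartite} for bipartite graphs. In \eqref{eq:KR} the weights are functions of the positions, so they cannot be changed one at a time. For Euclidean matchings without a penalty, \citet{hjw} prove uniqueness and locality for concave costs on the line, and existence results in higher dimensions. We know of no earlier published exponential locality theorem for \eqref{eq:KR} in dimension $d\geq2$ once the pairs shorter than $C$ percolate.

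Several of our tools have classical origins. Disagreement paths for matchings appear in \citet{berg}, comparison of events by local modification in \citet{aizenman}, and the dual solution we use in \citet{leonard}. Lemma~\ref{lem:density} plays the role of the estimate of \citet{wegner} for random operators. Our notion of locality is a form of stabilization \citep{penrose}.

\subsection{Contributions: Random Clouds and Stability Bounds}

\subsubsection{Statistical model}

A \emph{domain} is a bounded nonempty union $\Omega$ of open axis-parallel cubes of side $3C$, for instance a box with sides at least $3C$. Its size is $n=\vol(\Omega)/C^d$. Densities of random clouds are taken with respect to the measure
\[
\int G(T)\,dT=\sum_{k\geq0}\frac1{k!}\int_{\ZZ^k}G(\{v_1,\dots,v_k\})\,dv_1\cdots dv_k .
\]
Fix $0<\lambda\leq\Lambda<\infty$.

\begin{definition}\label{def:regular}
A random cloud $V$ in a bounded region is \emph{regular on $\Omega$} if it has a density $f$ such that, for all clouds $T$ and all $v\notin T$,
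\[
f(T+v)\leq\Lambda f(T),\qquad\text{and}\qquad f(T+v)\geq\lambda f(T)\quad\text{if }v\in\Omega .
\]
If in addition $V\subset\Omega$, we call $V$ a \emph{regular cloud in $\Omega$}.
\end{definition}

Thus the conditional intensity is bounded above and below, which is a quantitative form of deletion and insertion tolerance \citep{soo}. A regular cloud in $\Omega$ has order $n$ points on average. We assume no stationarity, no mixing and no independence between the colors. The definition covers the following models.

\paragraph{Poisson model.} The two colors form independent Poisson processes on $\Omega$ with intensity functions taking values in $[\lambda,\Lambda]$.

\paragraph{Cox model.} The two intensity functions are random and arbitrarily dependent, with values in $[\lambda,\Lambda]$. Regularity is preserved under mixtures.

\paragraph{Molecules with background.} Start from any deterministic arrangement of red and blue molecules. Independently, molecule $i$ is detected with probability $s_i\leq\bar s<1$, at a location with density $g_i$ on $\Omega$, where $\sum_ig_i\leq G$. Add an independent Poisson background of intensity $\lambda$ in each color. The density is proportional to a sum over all assignments of the points to the background (factor $\lambda$) or to distinct molecules of their color (factor $s_ig_i/(1-s_i)$). Hence the cloud is regular with $\Lambda=\lambda+G\bar s/(1-\bar s)$.

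\subsubsection{Summary of the bounds}

Throughout, $c,K>0$ denote constants that depend only on $d$, $p$, $\lambda C^d$ and $\Lambda C^d$ and may change from line to line. Let $V$ be a regular cloud in a domain of size $n$, with counting measures $\mu,\nu$ and plan $\pi$.
\begin{enumerate}
\item[(\textsf A)] \emph{Locality.} Except with probability $Ke^{-cr/C}$, the plan in a cube of radius $r\geq C$ is determined by the points in the concentric cube of radius $5r$, whatever lies outside (Theorem~\ref{thm:local}).
\item[(\textsf B)] \emph{Stability.} There are weights $\kappa(x)$ with $\PP(\kappa(x)>t)\leq Ke^{-ct}$ such that, simultaneously for all finitely supported $\mu',\nu'$ and all their UOT plans $\pi'$,
\begin{equation}\label{eq:main}
\TV(\pi',\pi)\leq\sum_{x\in\R^d}\kappa(x)\big(|\mu'(x)-\mu(x)|+|\nu'(x)-\nu(x)|\big)
\end{equation}
(Theorem~\ref{thm:stable}). If the domain is a cube, the best constant that can replace $\kappa$ has order $\log n$ with high probability (Theorem~\ref{thm:sharp}).
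\item[(\textsf C)] \emph{Sampling.} For large $n$, the expected TV error of the plug-in plan has the same order as that of the estimated marginals. This holds in the three sampling models of \citet{hundrieser}, with a common success probability (Theorem~\ref{thm:sampling}).
\end{enumerate}
For Poisson clouds, Section~\ref{sec:app} deduces uniqueness of the plan in infinite volume and a normal approximation for the KR cost.

No smallness of $\Lambda C^d$ is needed, but our constants deteriorate as it grows. The results therefore concern large clouds matched at the scale of their interpoint distances. They do not cover balanced transport, pixel grids or population measures with unequal masses.

\section{Locality of Kantorovich--Rubinstein Plans}

By scaling we assume from now on that $C=1$. Regular clouds are almost surely generic, also after adding one fixed point (Lemma~\ref{lem:basic}). Proofs omitted from the main text are in Appendix~\ref{app}.

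\subsection{Alternating Paths and Dual Certificates}

For $v\in T$ put $\beta(v;T)=W(T)-W(T-v)\in[0,1]$. By the theorem of \citet{shapley}, for distinct $x,z\in T$,
\begin{equation}\label{eq:shapley}
\beta(x;T)-\beta(x;T-z)\ \begin{cases}\geq0,&\text{if $x$ and $z$ have opposite colors},\\ \leq0,&\text{if they have the same color}.\end{cases}
\end{equation}

Let $T$ be generic and $v_0\in T$. Set $T_0=T$ and $T_{j+1}=T_j-v_j$, and let $v_{j+1}$ be the partner of $v_j$ in $M(T_j)$. Stop at the first index $L$ for which $v_L$ is unmatched in $M(T_L)$. We call $\gamma(v_0;T)=(v_0,\dots,v_L)$ the \emph{path} of $v_0$, and the numbers $b_j=\beta(v_j;T_j)$ its \emph{levels}. Removing a matched pair or an unmatched point leaves an optimal matching. Hence, with $M^\circ=M(T_{L+1})$,
\begin{equation}\label{eq:Mj}
M(T_j)=M^\circ\cup\{v_jv_{j+1},\,v_{j+2}v_{j+3},\dots\},\qquad 0\leq j\leq L+1 .
\end{equation}
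In particular, the edges of the path form the symmetric difference $M(T)\triangle M(T-v_0)$, and
\begin{equation}\label{eq:levels}
b_L=0,\qquad b_j+b_{j+1}=w(v_j,v_{j+1})\quad(j<L).
\end{equation}

Now let $(v_0,\dots,v_L)$ be any sequence of distinct points of a cloud $T$, with alternating colors. A \emph{certificate} for it consists of a matching $M^\circ$ on the remaining points and a function $u\colon T\to[0,\infty)$ with the following properties:
\begin{enumerate}
\item[(i)] $u(x)+u(y)\geq w(x,y)$ for all red--blue pairs;
\item[(ii)] equality holds on $M^\circ$ and on all pairs $v_jv_{j+1}$;
\item[(iii)] $u$ vanishes at $v_L$ and at the remaining points that $M^\circ$ leaves unmatched.
\end{enumerate}

\begin{lemma}[Dual description of paths]\label{lem:cert}
In a generic cloud $T$, a sequence starting at $v_0$ has a certificate if and only if it equals $\gamma(v_0;T)$. In that case $u(v_j)=b_j$.
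\end{lemma}

\begin{proof}
Given a certificate, the matching on the right of \eqref{eq:Mj} has weight $\sum_{x\in T_j}u(x)$. By (i) no matching on $T_j$ has larger weight. So it equals $M(T_j)$ for each $j$, and the sequence is the path.

Conversely, add an abstract vertex $*$ joined only to $v_0$, by an edge of weight $b_0$. In the resulting bipartite graph, both $M(T_0)$ and $M(T_1)\cup\{v_0*\}$ have maximum weight. By complementary slackness, an optimal dual solution $u\geq0$ is tight on both matchings and vanishes at every vertex missed by one of them. In view of \eqref{eq:Mj}, this gives (i)--(iii). The last assertion follows from \eqref{eq:levels}.
\end{proof}

\subsection{Deviation Bound for Alternating Paths}

Attach to each point $v_j$ of a path the open ball
\[
B_j=\{z\in\R^d: w(v_j,z)>b_j\},\qquad\text{of center $v_j$ and radius }(1-b_j)^{1/p}.
\]
By \eqref{eq:levels}, one of any two consecutive balls has radius at least $1/2$. So a path that travels far covers a large volume. Fix the even integer $\ell=2\lceil p+3\rceil$. The next theorem is our central estimate.

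\begin{theorem}[Volume covered by a path]\label{thm:path}
Let $V$ be regular on a domain $\Omega$, and let $v_0\in\ZZ$. Then the path $\gamma(v_0;V+v_0)$ satisfies
\[
\E\exp\Big(c\,\vol\Big(\Omega\cap\bigcup_{j\leq L-\ell}B_j\Big)\Big)\leq2 .
\]
\end{theorem}

The idea is to stop the path just after $v_k$. Insert a point of the opposite color on $\partial B_k$, outside the earlier balls of the same parity, and clear the surroundings of all points except $v_0,\dots,v_k$ and the new one. The new point can be given dual value zero, so the path ends there. It has to lie exactly on a sphere, which is a null event. We compensate for this by integrating over the deleted continuation of the path, which spreads out the radius of the sphere. In effect, the path is killed at a positive rate per unit of exposed surface.

\subsection{Exponential Locality}

Let $Q_r(a)=a+(-r,r)^d$. We say that a generic cloud $V$ is \emph{locked on $Q_r(a)$} if each $x\in V\cap Q_r(a)$ has the same partner, or is always unmatched, in all the matchings
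\[
M(T),\qquad V\cap Q_{4r}(a)\subset T\subset V\cap Q_{5r}(a).
\]
This property depends only on $V\cap Q_{5r}(a)$.

\begin{lemma}\label{lem:locked}
Let $r\geq1$ and let $V$ be locked on $Q_r(a)$. Let $I$ be an integer mass vector equal to $\one_V$ on $Q_{5r}(a)$. Then every integer UOT plan for $I$ agrees with $M(V)$ on all pairs with an endpoint in $Q_r(a)$.
\end{lemma}

\begin{proof}
A UOT plan only charges pairs of length at most $1$. Let $T$ consist of the points of $V\cap Q_{5r}(a)$ that the plan does not join to the outside of this cube. Then $T\supset V\cap Q_{4r}(a)$, and by optimality the restriction of the plan to $T$ is $M(T)$. The same reasoning applies to $M(V)$.
\end{proof}

\begin{theorem}[Exponential locality]\label{thm:local}
Let $V$ be a regular cloud in a domain $\Omega$. For all $a\in\R^d$ and $r\geq1$, almost surely,
\[
\PP\big(V\text{ is not locked on }Q_r(a)\,\big|\,V\setminus Q_{5r}(a)\big)\leq Ke^{-cr}.
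\]
\end{theorem}

\section{Stability of Unbalanced Optimal Transport Plans}

\subsection{Stability Bound via Locality}

Let $r\geq1$ be a large constant, to be fixed in Appendix~\ref{app:stable}. Tile $\R^d$ by the \emph{cells} $ri+[0,r)^d$, $i\in\mathbb Z^d$. Distance and adjacency of cells refer to the $\ell^\infty$ distance of their indices. Cell $i$ is \emph{bad} if $V$ is not locked on $Q_r(ri)$.

For a point $v$, consider the bad cells together with all cells at distance at most $5$ from the cell of $v$. Let $\CC(v)\subset\R^d$ be the union of the cells in the connected component containing $v$, and define
\begin{equation}\label{eq:kappa}
\kappa(v)=1+|V\cap\CC(v)| .
\end{equation}

\begin{lemma}[Confinement of changes]\label{lem:confine}
Let $V$ be generic, let $I$ be an integer mass vector, and put $J=\{v:I(v)\neq\one_V(v)\}$. If an integer UOT plan for $I$ differs from $M(V)$ on a pair, then both endpoints of that pair lie in $\bigcup_{v\in J}\CC(v)$.
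\end{lemma}

Total unimodularity lets us pass from integer to real masses, which gives our main result.

\begin{theorem}[Weighted stability bound]\label{thm:stable}
Let $V$ be a regular cloud in a domain of size $n$, with counting measures $\mu,\nu$ and plan $\pi$. Almost surely, \eqref{eq:main} holds for all finitely supported measures $\mu',\nu'$ on $\R^d$ and all UOT plans $\pi'$ between them. The weights \eqref{eq:kappa} satisfy, for all $x\in\R^d$ and $t\geq0$,
\begin{equation}\label{eq:tails}
\PP(\kappa(x)>t)\leq Ke^{-ct},\qquad \PP\Big(\sup_y\kappa(y)>t\Big)\leq Kne^{-ct},\qquad \E\Big(\sum_{v\in V}\kappa(v)\Big)^2\leq Kn^2 .
\end{equation}
\end{theorem}

The perturbation may depend on $V$, may add support points, and need not be small.

\subsection{Rate Optimality}

Define the stability constant of a generic cloud by
\[
\mathfrak L(V)=\sup\frac{\TV(\pi',\pi)}{\TV(\mu',\mu)+\TV(\nu',\nu)},
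\]
where the supremum runs over finitely supported $(\mu',\nu')\neq(\mu,\nu)$ and their UOT plans.

\begin{theorem}[Sharp order of the stability constant]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item For each $k\geq1$ there is a generic cloud $T$ of $k+1$ points with $\mathfrak L(T)\geq k$.
\item If $V$ is a regular cloud in a domain of size $n$ that is a cube, then
\[
\PP\big(c\log n\leq\mathfrak L(V)\leq K\log n\big)\geq1-K/n .
\]
\end{enumerate}
\end{theorem}

The first part shows that the linear order in the deterministic bound of \citet{hundrieser} cannot be improved.

\begin{remark}
The logarithmic upper bound holds on every domain. It also holds for two independent i.i.d.\ samples of fixed sizes $n_1,n_2$ from densities $g_1,g_2$ on $\Omega$ with $\lambda\leq n_ig_i\leq\Lambda$. Indeed, these form a regular Poisson cloud conditioned on an event of probability at least $c/n$. The second bound in \eqref{eq:tails} therefore remains valid with $n^2$ in place of $n$.
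\end{remark}

\section{Empirical Unbalanced Optimal Transport Plans}

We now regard $V$ as the population and sample from it as in \citet{hundrieser}. Given $V$, the estimated mass vector $\hat m$ vanishes off $V$. For $x\in V$ it is defined as follows, with $s\in(0,1]$ and $t>0$.
\begin{itemize}
\item \emph{Multinomial model.} Draw $N$ points uniformly with replacement from each nonempty color class. If $x$ is drawn $Y_x$ times and its class has $n_x$ points, then $\hat m(x)=n_xY_x/N$.
\item \emph{Bernoulli model.} Put $\hat m(x)=\xi_x/s$ with independent $\xi_x\sim\mathrm{Ber}(s)$.
\item \emph{Poisson intensity model.} Put $\hat m(x)=\xi_xY_x/(st)$ with independent $\xi_x\sim\mathrm{Ber}(s)$ and $Y_x\sim\mathrm{Poi}(t)$.
\end{itemize}
Let $\hat{\mathbf P}$ be the set of UOT plans for $\hat m$.

\begin{theorem}[Expected deviation of empirical plans]\label{thm:sampling}
Let $V$ be a regular cloud in a domain of size $n\geq K$, with plan $\pi$. Then
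\[
c\,n\varepsilon\leq\E\inf_{\hat\pi\in\hat{\mathbf P}}\TV(\hat\pi,\pi)\leq\E\sup_{\hat\pi\in\hat{\mathbf P}}\TV(\hat\pi,\pi)\leq K\,n\varepsilon,
\]
where the expectations are over both $V$ and the sampling, and
\[
\varepsilon=\begin{cases}\min\{1,\sqrt{n/N}\},&\text{(Multinomial)}\\ 1-s,&\text{(Bernoulli)}\\ \min\{1,\,1-s+t^{-1/2}\}.&\text{(Poisson)}\end{cases}
\]
\end{theorem}

\begin{proof}
Put $e(x)=\E[|\hat m(x)-1|\mid V]$. For a pair $xy\in M(V)$ we have $\hat\pi(x,y)\leq\hat m(x)$. Moreover $\E[(1-\hat m(x))_+\mid V]=e(x)/2$ by unbiasedness. With Theorem~\ref{thm:stable}, both expectations in the statement therefore lie between
\begin{equation}\label{eq:sandwich}
\frac12\,\E\sum_{x\text{ red and matched}}e(x)\qquad\text{and}\qquad\E\sum_{x\in V}\kappa(x)e(x).
\end{equation}

Let $Y$ have mean $a>0$ and be Poisson, or binomial with success probability at most $1/2$. Then $\E|Y/a-1|\asymp\min\{1,a^{-1/2}\}$. The upper bound uses the mean and the variance. The lower bound follows from $\PP(Y=0)\geq1/4$ if $a\leq1$, and from H\"older's inequality with the second and fourth moments if $a>1$.

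In the Bernoulli model $e(x)=2(1-s)$. In the Poisson model $e(x)\leq2$, and $e(x)$ lies between the maximum and the sum of $2(1-s)$ and $\E|Y_x/t-1|$, by Jensen's inequality and the triangle inequality. So $e(x)\asymp\varepsilon$ in both models. In the multinomial model $e(x)\leq\min\{2,\sqrt{|V|/N}\}$, and $e(x)\geq c\min\{1,\sqrt{n_x/N}\}$ if $n_x\geq2$. The upper bounds now follow from \eqref{eq:sandwich}, \eqref{eq:tails} and the Cauchy--Schwarz inequality.

For the lower bounds, note that a red--blue pair shorter than $1$ is matched if no other point lies within distance $1$ of either endpoint. Counting such pairs with Lemma~\ref{lem:basic}(d) gives $\E|M(V)|\geq cn$. Since $\E|V|^2\leq Kn^2$, the Paley--Zygmund inequality yields $\PP(|M(V)|\geq cn)\geq c$. On this event $n_x\geq cn\geq2$ for all $x$, and \eqref{eq:sandwich} concludes the proof.
\end{proof}

\begin{remark}
For these clouds, the bounds of \citet{hundrieser} are larger by a factor of order at least $n$. Theorem~\ref{thm:sampling} shows that a labelling efficiency $s$ causes a relative error of order $1-s$, however large the image is. For randomized computation, it shows that order $n/\delta^2$ draws are necessary and sufficient for the plug-in plan to have a small relative error $\delta$. The earlier bound required order $n^3/\delta^2$. Our lower bounds concern the plug-in plan and are not minimax statements.
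\end{remark}

\section{Application: Infinite Clouds and Normal Approximation}\label{sec:app}

Call a matching of an infinite configuration \emph{locally optimal} if it has maximum weight on every finite union of its pairs and unmatched points.

\begin{corollary}[Uniqueness in infinite volume]
Two independent homogeneous Poisson processes on $\R^d$, of any positive intensities, almost surely have exactly one locally optimal matching.
\end{corollary}

\begin{proof}
Let $V$ be the colored union. Each point has finitely many possible partners, so the matchings $M(V\cap Q_r(0))$ have a subsequential limit, and this limit is locally optimal. By Theorem~\ref{thm:local} and the Borel--Cantelli lemma, $V\cap Q_{5r}(0)$ is locked on $Q_r(0)$ for all large integers $r$. The proof of Lemma~\ref{lem:locked} shows that all locally optimal matchings agree on these cubes.
\end{proof}

\begin{corollary}[Normal approximation]\label{cor:clt}
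Let $\mu,\nu$ be independent Poisson processes on a domain of size $n$, with intensities in $[\lambda,\Lambda]$, and let $F=\KR_{p,1}^p(\mu,\nu)$. Then $cn\leq\operatorname{Var}F\leq Kn$. The law of $(F-\E F)/\sqrt{\operatorname{Var}F}$ is within $Kn^{-1/2}$ of the standard normal law in $1$-Wasserstein distance.
\end{corollary}

\appendix
\section{Auxiliary Results and Deferred Proofs}\label{app}

\subsection{Three Auxiliary Lemmas}

The definition of $dT$ gives, for $G\geq0$,
\begin{equation}\label{eq:mecke}
\int\sum_{D\subset T}G(D,T\setminus D)\,dT=\iint G(D,R)\,dD\,dR .
\end{equation}
The same identity holds with $D$ replaced by an ordered $k$-tuple of distinct points of $T$, and $dD$ by $dv_1\cdots dv_k$.

\begin{lemma}\label{lem:basic}
Let $V$ be regular on $\Omega$.
\begin{enumerate}
\item[(a)] For each $v_0\in\ZZ$, the cloud $V+v_0$ is almost surely generic.
\item[(b)] Let $A\subset\ZZ$ be a Borel set containing both colored copies of $\Omega'\subset\Omega$. Then $V\cap A$ is regular on $\Omega'$ with the same constants, both unconditionally and given $V\setminus A$.
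\item[(c)] For $G\geq0$, bounded Borel $A\subset\R^d$ and $\theta\geq0$,
\[
\E\sum_{v\in V}G(v,V-v)\leq\Lambda\int\E G(v,V)\,dv,\qquad \E e^{\theta|V\cap A|}\leq e^{2\Lambda(e^\theta-1)\vol(A)} .
\]
\item[(d)] Let $\Gamma$ be a Borel set of $k$-tuples of colored points in $\Omega$, of Lebesgue measure $|\Gamma|$. Call a tuple of points of $V$ isolated if no other point of $V$ lies within distance $1$ of it. The expected number of isolated tuples in $\Gamma$ is at least $c^k|\Gamma|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nontrivial rational combination $\sum a_{xy}w(x,y)$ is real analytic on the set of configurations with distinct locations, which is connected as $d\geq2$. If $a_{xy}\neq0$, its mixed derivative in the first coordinates of $x$ and $y$ is not identically zero. So its zero set is null. The union of these countably many zero sets is translation invariant, hence also null when one point is fixed.

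(b) The two densities on clouds $T\subset A$ are $\int_{R\cap A=\emptyset}f(T\cup R)\,dR$ and a multiple of $f(T\cup(V\setminus A))$. Both inherit the inequalities of Definition~\ref{def:regular}.

(c) Apply \eqref{eq:mecke} and $f(D\cup R)\leq\Lambda^{|D|}f(R)$. For the second bound, use also $e^{\theta|V\cap A|}=\sum_{D\subset V\cap A}(e^\theta-1)^{|D|}$.

(d) For bounded $A\subset\R^d$,
\[
1=\int_{R\cap A=\emptyset}\int_{D\subset A}f(D\cup R)\,dD\,dR\leq e^{2\Lambda\vol(A)}\,\PP(V\cap A=\emptyset).
\]
By \eqref{eq:mecke}, the expected number is at least $\lambda^k\int_\Gamma\PP(V\cap A_{\mathbf v}=\emptyset)\,d\mathbf v$, where $A_{\mathbf v}$ is the union of the $k$ closed unit balls around the tuple $\mathbf v$. The claim follows.
\end{proof}

\begin{lemma}[Bounded density of an alternating sum]\label{lem:density}
For $z_0\in\R^d$ and Borel functions $g\colon\R^d\to\R$ and $H\colon\R\to[0,\infty]$,
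\[
\int_{|z_j-z_{j-1}|<1,\ 1\leq j\leq\ell}H\Big(\sum_{j=1}^{\ell}(-1)^{j-1}w(z_{j-1},z_j)+g(z_\ell)\Big)\,dz_1\cdots dz_\ell\leq K\int_\R H(b)\,db .
\]
\end{lemma}

\begin{proof}
Put $q=\ell/2>p+2$ and fix $z_2,z_4,\dots,z_\ell$. For $1\leq i\leq q$ write
\[
z_{2i}-z_{2i-2}=\delta_ie_i,\qquad z_{2i-1}=z_{2i-2}+t_ie_i+y_i,
\]
with $|e_i|=1$ and $y_i\perp e_i$. Up to a null set, $\delta_i>0$ and $y_i\neq0$. Fix the $y_i$ as well. Each $t_i$ then ranges over an interval of length at most $2$. The alternating sum equals $\sum_i\big(h_i(t_i-\delta_i)-h_i(t_i)\big)$, where $h_i(t)=(t^2+|y_i|^2)^{p/2}$. On $[t_i-\delta_i,t_i]$ we have $t^2+|y_i|^2<1$, so
\[
h_i''(t)=p\,(t^2+|y_i|^2)^{p/2-2}\big((p-1)t^2+|y_i|^2\big)\geq|y_i|^{p+2}.
\]
Thus the argument of $H$ decreases in $t_i$ at rate at least $a_i=\delta_i|y_i|^{p+2}$. Integrate first over the variable $t_i$ with the largest $a_i$. The integral over $t_1,\dots,t_q$ is then at most
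\[
\frac{2^{q-1}}{\max_ia_i}\int H\leq2^{q-1}\prod_{i=1}^q\delta_i^{-1/q}|y_i|^{-(p+2)/q}\int H .
\]
Since $(p+2)/q<1\leq d-1$, the product is integrable over $|y_i|<1$ and $|z_{2i}-z_{2i-2}|<2$.
\end{proof}

\begin{lemma}[Volume and exposed surface]\label{lem:surface}
Let $\Omega$ be a domain, and let $A_0,\dots,A_j$ be open balls of radius at most $1$. Put $\Sigma_k=(\Omega\cap\partial A_k)\setminus\bigcup_{i<k}A_i$. With $\sigma$ denoting surface measure,
\[
\vol\Big(\Omega\cap\bigcup_kA_k\Big)\leq4\sum_k\sigma(\Sigma_k).
\]
\end{lemma}

\begin{proof}
Let $x\in\Omega$ be covered, and let $A_k$ be the first ball containing it. Consider the line through $x$ parallel to the first axis. Its component in $\Omega$ containing $x$ has length at least $3$, while its chord in $A_k$ has length at most $2$. So this component contains an endpoint $y$ of the chord.

If $y\notin\bigcup_{i<k}A_i$, then $y\in\Sigma_k$. Otherwise the segment $[x,y]\subset\Omega$ contains a boundary point of the open set $\bigcup_{i<k}A_i$, and such a point belongs to some $\Sigma_i$. In both cases $x$ is within distance $2$, along the line, of a point of $\bigcup_i\Sigma_i$.

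On each line, the covered length is therefore at most four times the number of such points. Integrate over all lines, and use that orthogonal projection does not increase area counted with multiplicity.
\end{proof}

\subsection{Proof of the Deviation Bound for Alternating Paths}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $T=V+v_0$ and $\gamma=\gamma(v_0;T)=(v_0,\dots,v_L)$. Define
\[
\Sigma_k=(\Omega\cap\partial B_k)\setminus\bigcup_{j<k,\ k-j\text{ even}}B_j,\qquad\sigma_k=\sigma(\Sigma_k),\qquad S_k=\sum_{j<k}\sigma_j,\qquad S=\sum_{j\leq L-\ell}\sigma_j .
\]
By Lemma~\ref{lem:surface}, applied to each parity, it suffices to prove $\E e^{\theta S}\leq2$ for a constant $\theta>0$.

For $L\geq1$ put $\Phi(\gamma)=e^{\theta S_{L-1}}$. By \eqref{eq:levels} the levels are determined by the sequence $(v_0,\dots,v_L)$. So $\Phi$ is a function of this sequence alone, and the same formulas define it for every sequence that has a certificate.

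\emph{Step 1. Stopping the path.} Suppose $L\geq k+\ell$. Put $P=\{v_1,\dots,v_k\}$ and $z_j=v_{k+j}$ for $0\leq j\leq\ell$. Delete from $T_{k+1}$ all points within distance $\ell$ of $v_k$, together with their partners in $M(T_{k+1})$. Let $R$ be the set of points that remain. The points $z_1,\dots,z_\ell$ are deleted. Let $D$ be the set of the other deleted points. Then
\begin{equation}\label{eq:decomp}
V=P\sqcup\{z_1,\dots,z_\ell\}\sqcup D\sqcup R,\qquad|z_j-z_{j-1}|<1,\qquad D\subset\{y:|y-v_k|\leq\ell+1\}.
\end{equation}
Since $T_{k+\ell}=D\cup R+z_\ell$ and $\ell$ is even, \eqref{eq:levels} gives
\begin{equation}\label{eq:bk}
b_k=\sum_{j=1}^\ell(-1)^{j-1}w(z_{j-1},z_j)+\beta(z_\ell;D\cup R+z_\ell).
\end{equation}

Take $z\in\Sigma_k$, other than the finitely many locations in $T$, and give it the color opposite to $v_k$. We claim that $(v_0,\dots,v_k,z)$ has a certificate in the cloud $P\cup R+v_0+z$. Let $u$ come from a certificate of $\gamma$. Keep its values, set $u(z)=0$, and use the restriction of $M(T_{k+1})$ to $R$ as the matching.

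The set $R$ is a union of pairs and unmatched points of $M(T_{k+1})$. By \eqref{eq:Mj}, $u$ is tight on these pairs and zero at these unmatched points. Only the pairs involving $z$ remain to be checked. By the definition of $\Sigma_k$,
\[
w(v_k,z)=b_k=u(v_k),\qquad w(v_j,z)\leq b_j=u(v_j)\quad\text{for }j<k\text{ with }k-j\text{ even}.
\]
For $y\in R$ we have $|y-z|>\ell-1$, so $w(y,z)<0$. This proves the claim. The levels $b_0,\dots,b_k$ are unchanged, and hence
\begin{equation}\label{eq:phi}
\Phi(v_0,\dots,v_k,z)=e^{\theta S_k}.
\end{equation}

\emph{Step 2. Comparison of probabilities.} Fix $k\geq0$, and regard $P=(v_1,\dots,v_k)$ as an ordered tuple. For arbitrary $P,z,R$ define
\[
\Psi(P,z,R)=\Phi(v_0,\dots,v_k,z)\,f(P\cup R+z)
\]
if $(v_0,\dots,v_k,z)$ has a certificate in $P\cup R+v_0+z$, and $\Psi=0$ otherwise. For $0\leq b<1$ let
\[
H_{P,R}(b)=\int_{|z-v_k|=(1-b)^{1/p}}\Psi(P,z,R)\,d\sigma(z),
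\]
where $z$ has the color opposite to $v_k$. Put $H_{P,R}(b)=0$ for other $b$. Since $p\geq1$, polar coordinates give
\begin{equation}\label{eq:polar}
\int H_{P,R}(b)\,db\leq p\int\Psi(P,z,R)\,dz .
\end{equation}

In the situation of Step 1 we have $z\in\Omega$, so regularity gives $f(V)\leq\lambda^{-1}\Lambda^{\ell+|D|}f(P\cup R+z)$. Integrating over $z\in\Sigma_k$ and using \eqref{eq:phi}, we obtain
\[
f(V)\,\sigma_ke^{\theta S_k}\leq\lambda^{-1}\Lambda^{\ell+|D|}H_{P,R}(b_k).
\]
Bound the right side by its sum over \emph{all} decompositions \eqref{eq:decomp} with alternating colors along $v_0,\dots,v_k,z_1,\dots,z_\ell$, where $b_k$ is now defined by \eqref{eq:bk}. Then integrate over $V$ and apply \eqref{eq:mecke}:
\[
\E\big[\sigma_ke^{\theta S_k};\,L\geq k+\ell\big]\leq\frac{\Lambda^\ell}{\lambda}\iiint\Lambda^{|D|}\Big(\int H_{P,R}(b_k)\,dz_1\cdots dz_\ell\Big)\,dD\,dP\,dR .
\]
Here $D$ and the $z_j$ are restricted as in \eqref{eq:decomp}. The function $H_{P,R}$ depends neither on $D$ nor on $z_1,\dots,z_\ell$. For fixed $D$ and $R$, the last term of \eqref{eq:bk} is a function of $z_\ell$ alone. So Lemma~\ref{lem:density} bounds the inner integral by $K\int H_{P,R}$. Next, $\int\Lambda^{|D|}\,dD\leq K$, because $D$ lies in a ball of radius $\ell+1$. With \eqref{eq:polar} we arrive at
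\begin{equation}\label{eq:stop}
\E\big[\sigma_ke^{\theta S_k};\,L\geq k+\ell\big]\leq K\iiint\Psi(P,z,R)\,dP\,dz\,dR=K\,\E\big[\Phi(\gamma);\,L=k+1\big].
\end{equation}
The equality follows from \eqref{eq:mecke} and Lemma~\ref{lem:cert}: almost surely, $\gamma$ is the only sequence starting at $v_0$ that has a certificate in $V+v_0$. The constant $K$ does not depend on $k$ or $\theta$.

\emph{Step 3. The exponential moment.} Let $\sigma_*$ be the area of the unit sphere, so that $\sigma_k\leq\sigma_*$. Then
\[
e^{\theta S}-1\leq\theta e^{\theta\sigma_*}\sum_{k\leq L-\ell}\sigma_ke^{\theta S_k},\qquad S_{L-1}\leq S+\ell\sigma_* .
\]
Summing \eqref{eq:stop} over $k$ gives
\[
\E e^{\theta S}-1\leq K\theta e^{\theta(\ell+1)\sigma_*}\,\E e^{\theta S}.
\]
The expectation is finite by $S\leq\sigma_*|V|$ and Lemma~\ref{lem:basic}(c). Choose $\theta>0$ such that the factor in front of it on the right is at most $1/2$. Then $\E e^{\theta S}\leq2$.
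\end{proof}

\subsection{Proof of Exponential Locality}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We drop the center $a$ from the notation and may assume that $r$ is large. Let $\Omega'$ be the union of all open axis-parallel cubes of side $3$ contained in $\Omega\cap Q_{4r}$. Then $\Omega\cap Q_{3r}\subset\Omega'$. If $\Omega'$ is empty there is nothing to prove, so assume that it is a domain. Condition on $V\setminus Q_{5r}$ and put $U=V\cap Q_{5r}$. By Lemma~\ref{lem:basic}(b), $U$ is regular on $\Omega'$.

\emph{Step 1. Long paths are rare.} Call a path \emph{long} if it contains a string of consecutive points in $Q_{3r}$ whose two ends are at least $r-1$ apart. Consider such a string with points in $\Omega$, and discard its last $\ell$ points. Steps are shorter than $1$, and one of any two consecutive balls $B_j$ has radius at least $1/2$. So the rest of the string contains at least $cr$ points at mutual distance at least $1$ whose balls have radius at least $1/2$. Each of these points lies in a cube of side $3$ inside $\Omega'$. This cube contains an orthant of the ball of radius $1/2$ around the point. Hence $\vol(\Omega'\cap\bigcup_{j\leq L-\ell}B_j)\geq cr$.

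Let $T\subset\Omega\cap Q_{5r}$ be a random cloud that is regular on $\Omega'$. By Theorem~\ref{thm:path}, for every $v\in\Omega$,
\[
\PP\big(\gamma(v;T+v)\text{ is long}\big)\leq2e^{-cr}.
\]
Call $T$ \emph{calm} if neither $T$ nor any of the clouds $T-x$, $x\in T$, has a long path. Applying Lemma~\ref{lem:basic}(c) to the starting point of the path, and then to $x$, gives
\begin{equation}\label{eq:calm}
\PP(T\text{ is not calm})\leq Kr^{2d}e^{-cr}.
\end{equation}

\emph{Step 2. Removing one outer point.} Let $T$ be generic and calm, let $x\in T\cap Q_r$, and let $z\in T\setminus Q_{4r}$. The paths $\gamma(x;T)$ and $\gamma(x;T-z)$ stay in $Q_{2r}$, while $\gamma(z;T)$ and $\gamma(z;T-x)$ avoid $Q_{2r}$. Otherwise one of them would be long. As sets of edges,
\[
\gamma(x;T)\,\triangle\,\gamma(z;T-x)=M(T)\,\triangle\,M(T-x-z)=\gamma(z;T)\,\triangle\,\gamma(x;T-z).
\]
Comparing the edges inside $Q_{2r}$ yields $\gamma(x;T)=\gamma(x;T-z)$. By \eqref{eq:levels}, $\beta(x;T)=\beta(x;T-z)$.

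\emph{Step 3. Removing all outer points of one color.} Remove the red points of $U\setminus Q_{4r}$ one at a time, in increasing order of their first coordinates, which are almost surely distinct. Just after $z$ is removed, the cloud is $(U-z)\cap A_z$. Here $A_z$ is the complement in $\ZZ$ of the set of red points outside $Q_{4r}$ whose first coordinate is at most that of $z$. For fixed $z$, the cloud $U\cap A_z$ is regular on $\Omega'$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(c) and \eqref{eq:calm}, the probability that some cloud in the sequence is not calm is at most
\[
\PP(U\text{ is not calm})+\Lambda\int_{Q_{5r}}\PP(U\cap A_z\text{ is not calm})\,dz\leq Kr^{3d}e^{-cr}.
\]
The same holds if we remove the blue points instead.

Let $U^1,U^2$ be the two final clouds. By Step 2, except with probability $Ke^{-cr}$,
\[
\beta(x;U^1)=\beta(x;U)=\beta(x;U^2)\qquad\text{for all }x\in U\cap Q_r .
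\]
If $U\cap Q_{4r}\subset T\subset U$, then $\beta(x;T)$ lies between $\beta(x;U^1)$ and $\beta(x;U^2)$ by \eqref{eq:shapley}. It therefore does not depend on $T$. By \eqref{eq:levels}, it is the alternating sum of the weights along $\gamma(x;T)$. The weights in $U$ are linearly independent, so this sum determines the edges of the path. In particular it determines whether $x$ is matched in $M(T)$, and to which point.
\end{proof}

\subsection{Proof of the Stability Bound}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Let $\pi'$ be the integer plan and $\pi=M(V)$. Consider the graph formed by the pairs on which they differ. We first show that each of its components contains a point of $J$.

Suppose that a component does not, and let $\Delta\neq0$ be the restriction of $\pi'-\pi$ to it. The marginals of $\pi+\Delta$ equal those of $\pi'$ on the component and those of $\pi$ elsewhere. So $\pi+\Delta$ is feasible for $\one_V$, and likewise $\pi'-\Delta$ is feasible for $I$. Optimality of $\pi$ and $\pi'$ forces $\sum w\Delta=0$. This contradicts the uniqueness of $\pi$.

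By Lemma~\ref{lem:locked}, the cell of any vertex of the graph is bad, or is at distance at most $5$ from the cell of some $v\in J$. Walk along the graph from a given vertex towards $J$, and stop at the first cell of the second kind. Edges have length at most $1\leq r$, so successive cells are equal or adjacent. Hence the given vertex lies in $\CC(v)$ for some $v\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Step 1. Integer masses.} Let $I$, $J$ and $\pi'$ be as above, and put $A=\bigcup_{v\in J}\CC(v)$. By Lemma~\ref{lem:confine},
\begin{equation}\label{eq:integer}
\begin{aligned}
\TV(\pi',\pi)&\leq\sum_{x\in A}\frac{I(x)+\one_V(x)}2\leq|V\cap A|+\sum_{v\in J}|I(v)-\one_V(v)|\\
&\leq\sum_v\kappa(v)\,|I(v)-\one_V(v)| .
\end{aligned}
\end{equation}

\emph{Step 2. Real masses.} Let $\pi'$ be a UOT plan for an arbitrary mass vector $m'$. Consider the polytope of pairs $(\tau,I)$ such that $\lfloor m'\rfloor\leq I\leq\lceil m'\rceil$ and $\tau\geq0$ has marginals at most $I$. Its constraint matrix consists of the incidence matrix of a bipartite graph and signed unit rows and columns. It is totally unimodular, so all vertices are integral. Write
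\[
(\pi',m')=\sum_j\alpha_j(\tau_j,I_j)
\]
as a convex combination of vertices with all $\alpha_j>0$. Each $\tau_j$ is optimal for $I_j$, since replacing it by a better plan would improve $\pi'$. For fixed $v$, no two of the numbers $I_j(v)-\one_V(v)$ have strictly opposite signs, because $\one_V(v)$ is an integer. Therefore
\[
\sum_j\alpha_j|I_j(v)-\one_V(v)|=|m'(v)-\one_V(v)| .
\]
Averaging \eqref{eq:integer} over $j$ proves \eqref{eq:main}.

\emph{Step 3. Tails of the weights.} There are at most $a^k$ connected sets of $k$ cells containing a given cell, where $a$ depends only on $d$. Let $\eta$ be the bound of Theorem~\ref{thm:local}. Fix $r$ so large that $a\eta^{1/10^d}\leq e^{-1}$.

Cells whose indices are congruent modulo $10$ have disjoint cubes $Q_{5r}(ri)$. By successive conditioning, any $j$ prescribed cells are therefore all bad with probability at most $\eta^{j/10^d}$. All but at most $11^d$ cells of $\CC(x)$ are bad. Hence
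\begin{equation}\label{eq:cluster}
\PP\big(\CC(x)\text{ has at least $k$ cells}\big)\leq a^k\eta^{(k-11^d)/10^d}\leq Ke^{-k}.
\end{equation}
If $\CC(x)$ has fewer than $k$ cells, it lies in a connected set of exactly $k$ cells. Lemma~\ref{lem:basic}(c) with $\theta=1$ then gives
\[
\PP(|V\cap\CC(x)|>t)\leq Ke^{-k}+a^k\exp\big(2\Lambda(e-1)r^dk-t\big).
\]
Taking $k=\lceil ct\rceil$ with small $c$ proves the first bound in \eqref{eq:tails}.

The function $\kappa$ is constant on cells, and it equals $1$ outside a neighborhood of $\Omega$ of constant width. This neighborhood meets at most $Kn$ cells. Indeed, it lies within constant distance of a maximal family of disjoint cubes of side $3$ in $\Omega$, and such a family has at most $n$ members. A union bound gives the second estimate. Finally, the number of points of $V$ in a cell is at most the value of $\kappa$ there. So $\sum_{v\in V}\kappa(v)$ is at most the sum of $\kappa^2$ over $Kn$ cells, and Minkowski's inequality gives the third estimate.
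\end{proof}

\subsection{Proof of Rate Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Call $(x_0,\dots,x_k)$ a \emph{chain} if $x_0$ is red, the colors alternate, each step makes an angle less than $45^\circ$ with the first coordinate direction, and the numbers
\[
u_0=0,\qquad u_j=w(x_{j-1},x_j)-u_{j-1}
\]
lie in $[1/8,1/4]$ for $j\geq1$. Then $w(x_{j-1},x_j)\in[1/8,1/2]$, so the steps have length in $[1/2,1)$. Given $x_0,\dots,x_{j-1}$, the admissible positions of $x_j$ have volume at least $c$. In particular generic chains exist.

Three steps advance the first coordinate by more than $3/(2\sqrt2)>1$. So all non-consecutive red--blue pairs have negative weight. It follows that $u(x_j)=u_j$, with the empty matching, is a certificate for $(x_k,\dots,x_0)$. By Lemma~\ref{lem:cert}, deleting $x_k$ from a generic chain changes the plan on $k$ pairs. This proves the first part.

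The upper bound in the second part follows from $\mathfrak L(V)\leq\sup\kappa$ and \eqref{eq:tails}. For the lower bound we may assume that $n$ is large. If $V$ contains an isolated chain with $k$ steps, the matching problem splits, and $\mathfrak L(V)\geq k$.

For $2\leq k\leq\log n$, place at least $cn/k^d$ disjoint cubes of side $4k$ in $\Omega$. In each of them, count the isolated chains with $k$ steps that start within distance $1/4$ of the center. This count depends only on the points in that cube. It is at most one, because two such chains would be the same component of the graph joining points at distance at most $1$, ordered by the first coordinate. By Lemma~\ref{lem:basic}(b) and (d), its conditional expectation given the outside of the cube is at least $e^{-K_1k}$, for a constant $K_1\geq1$.

So the probability that no cube contains such a chain is at most $\exp(-cnk^{-d}e^{-K_1k})$. For $k=\lfloor(\log n)/(2K_1)\rfloor$ this is at most $K/n$.
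\end{proof}

\subsection{Proof of the Normal Approximation}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
We have $F=|V|/2-W(V)$. Let $\rho$ be the intensity measure on $\ZZ$. Write $\nabla_vF=F(V+v)-F(V)$ and $\nabla^2_{v,v'}F=\nabla_v\nabla_{v'}F$. Both are bounded by $1$ in absolute value. The Fock space representation \citep{lastpenrose} gives
\[
\frac12\iint(\E\nabla^2_{v,v'}F)^2\,\rho(dv)\rho(dv')\leq\operatorname{Var}F\leq\int\E(\nabla_vF)^2\,\rho(dv)\leq Kn .
\]
For $v,v'$ of opposite colors, $-\nabla^2_{v,v'}F\geq0$ by \eqref{eq:shapley}. It equals $w(v,v')_+$ if $V$ has no point within distance $1$ of $v$ or $v'$, an event of probability at least $c$. Hence $\operatorname{Var}F\geq cn$.

Suppose that $\CC(v)$ and $\CC(v')$ are more than $1$ apart. By Lemma~\ref{lem:confine}, the difference between an optimal matching of $V+v+v'$ and $M(V)$ splits into two parts, one in each of these sets. Added separately to $M(V)$, the parts give matchings of $V+v$ and $V+v'$. Conversely, the optimal changes for $V+v$ and $V+v'$ combine into a matching of $V+v+v'$. Thus $\nabla^2_{v,v'}F=0$, and \eqref{eq:cluster} yields
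\[
q(v,v'):=\PP(\nabla^2_{v,v'}F\neq0)\leq Ke^{-c|v-v'|}.
\]
For a Poisson functional whose first and second differences are bounded by $1$, Theorem~1.1 of \citet{lps} and the Cauchy--Schwarz inequality bound the Wasserstein distance in question by an absolute constant times
\[
\frac1{\operatorname{Var}F}\Big(\int\Big(\int q(v,v')^{1/4}\rho(dv')\Big)^2\rho(dv)\Big)^{1/2}+\frac{\rho(\ZZ)}{(\operatorname{Var}F)^{3/2}} .
\]
Both terms are at most $Kn^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aizenman and Grimmett(1991)]{aizenman}
M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63, 1991.

\bibitem[Andrade et~al.(2026)]{andrade}
F.~Andrade, G.~Peyr\'e and C.~Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.

\bibitem[arXiv:2612.23299(2026)]{bipartite}
Disordered monomer-dimer ground states on bipartite graphs. Preprint, arXiv:2612.23299, 2026.

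\bibitem[van~den Berg(1999)]{berg}
J.~van~den Berg. On the absence of phase transition in the monomer-dimer model. In \emph{Perplexing Problems in Probability}, Birkh\"auser, 1999.

\bibitem[Ford(2026)]{ford}
W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

\bibitem[Gamarnik et~al.(2006)]{gamarnik}
D.~Gamarnik, T.~Nowicki and G.~Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. \emph{Random Structures Algorithms} 28, 2006.

\bibitem[Gonz\'alez-Sanz and Nutz(2026)]{gonzalez}
A.~Gonz\'alez-Sanz and M.~Nutz. Stability of quadratically regularized optimal transport. arXiv:2605.27883, 2026.

\bibitem[Heinemann et~al.(2023)]{heinemann}
F.~Heinemann, M.~Klatt and A.~Munk. Kantorovich--Rubinstein distance and barycenter for finitely supported measures: Foundations and algorithms. \emph{Appl. Math. Optim.} 87, 2023.

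\bibitem[Holroyd et~al.(2020)]{hjw}
A.~E. Holroyd, S.~Janson and J.~W\"astlund. Minimal matchings of point processes. arXiv:2012.07129, 2020.

\bibitem[Holroyd and Soo(2013)]{soo}
A.~E. Holroyd and T.~Soo. Insertion and deletion tolerance of point processes. \emph{Electron. J. Probab.} 18, 2013.

\bibitem[Hundrieser et~al.(2022)]{hundrieser}
S.~Hundrieser, F.~Heinemann, M.~Klatt, M.~Struleva and A.~Munk. Unbalanced Kantorovich-Rubinstein distance, plan, and barycenter on finite spaces: A statistical perspective. arXiv:2211.08858, 2022.

\bibitem[Kang and Liu(2026)]{kang}
M.~Kang and M.~Liu. Uniqueness and locality of the ground state of the disordered monomer-dimer models on independently weighted unimodular Bienaym\'e-Galton-Watson trees. arXiv:2603.19003, 2026.

\bibitem[Klatt et~al.(2022)]{klatt}
M.~Klatt, A.~Munk and Y.~Zemel. Limit laws for empirical optimal solutions in random linear programs. \emph{Ann. Oper. Res.} 315, 2022.

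\bibitem[Krishnan and Ray(2024)]{krishnan}
K.~Krishnan and G.~Ray. Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$. arXiv:2406.13089, 2024.

\bibitem[Lam and Sen(2025)]{lam}
W.-K. Lam and A.~Sen. Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861, 2025.

\bibitem[Last et~al.(2016)]{lps}
G.~Last, G.~Peccati and M.~Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} 165, 2016.

\bibitem[Last and Penrose(2011)]{lastpenrose}
G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 2011.

\bibitem[Leonard(1983)]{leonard}
H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{J. Polit. Econ.} 91, 1983.

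\bibitem[Naas et~al.(2024)]{naas}
J.~Naas et~al. MultiMatch: geometry-informed colocalization in multi-color super-resolution microscopy. \emph{Commun. Biol.} 7, 2024.

\bibitem[Penrose and Yukich(2001)]{penrose}
M.~D. Penrose and J.~E. Yukich. Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.} 11, 2001.

\bibitem[Shapley(1962)]{shapley}
L.~S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Res. Logist. Quart.} 9, 1962.

\bibitem[W\"astlund(2012)]{wastlund}
J.~W\"astlund. Replica symmetry of the minimum matching. \emph{Ann. of Math.} 175, 2012.

\bibitem[Wegner(1981)]{wegner}
F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44, 1981.

\end{thebibliography}
\end{document}
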